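# The Cost of Sample Collection in a Random MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a communicating Markov decision process (MDP) can gather $b(s)$ samples at each state $s$ in about $\sum_s D_s b(s)$ steps, where $D_s$ is the time needed to reach $s$. This is tight in the worst case. We ask what the cost is in a *typical* MDP, and we answer for Garnets, the standard random MDPs of reinforcement learning, with $S$ states, a fixed number of actions and a fixed branching factor. With high probability, simultaneously for all requirements $b$, the optimal collection time is
$$S^{o(1)}\Big(\sum_s \big(D_s\,b(s)\big)^q\Big)^{1/q}$$
for an explicit $q\in(1,\infty)$. The greedy strategy that heads for the set of under-sampled states attains it. We also determine the distances. With $1/\alpha+1/q=1$, two typical states are $S^{1/\alpha+o(1)}$ steps apart, and the diameter is a strictly larger explicit power of $S$. It follows that GOSPRL is nearly instance-optimal on Garnets for large requirements, and that its aggregation of goals saves a polynomial factor.

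## 1 Introduction

Many reinforcement learning algorithms are designed for a generative model, which returns a transition from any requested state-action pair. Tarbouriech, Pirotta, Valko and Lazaric [1] showed how to serve such requests along a single trajectory. Their algorithm, GOSPRL, merges the under-sampled states into a *meta-goal*, travels to it, takes a sample, and repeats. Up to logarithms and a learning term, it needs $\sum_s D_s b(s)$ steps. On a wheel-shaped MDP no strategy does better.

The wheel is built so that travelling to one state never helps with another. The experiments of [1] suggest that this is exceptional. There the bound is loose on gridworlds, meta-goals beat single goals, and on random Garnet MDPs the collection time grows only linearly with $S$. This raises a question: *what does it cost to simulate a generative model in a typical MDP?* We answer it for Garnets, up to factors $S^{o(1)}$.

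- **Collection time.** The sum $\sum_s D_sb(s)$ must be replaced by the $\ell_q$ norm of the same terms. The greedy strategy matches the best history-dependent policy for every $b$, including requirements chosen after seeing the MDP (Thm. 1).
- **Meta-goals.** The time $D_G$ to reach a set $G$ obeys $D_G^{-\alpha}\approx\sum_{g\in G}D_g^{-\alpha}$, for all sets at once (Thm. 2). The analysis of [1] uses only $D_G\le\min_{g\in G}D_g$.
- **Diameter.** Distances in the transition graph of a Garnet are logarithmic, but its optimal hitting times are polynomial in $S$. We compute the typical and the extreme exponents (Thm. 3).
- **Applications.** We derive guarantees under unknown dynamics and a polynomial separation between meta-goals and single goals (Sect. 4).

**Related work.** For episodic MDPs, Al-Marjani, Tirinzoni and Kaufmann [4] describe the leading term of the collection time by a minimum-flow program. Nawaz and Ornik [12] observe that optimal multi-target planning is NP-hard, and prove that a greedy rule is optimal on paths, cycles and complete graphs. Garnets come from [2, 3], and the diameters of other benchmarks are measured numerically in [5]. We know of no earlier determination of optimal hitting or collection times in a sparse random MDP with both choice and noise.

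The closest results concern the two cases in which one of these is absent. Addario-Berry, Balle and Perarnau [7] show that a random deterministic MDP has logarithmic diameter. They also find the smallest stationary probability of the uncontrolled walk on it. Cai and Perarnau [8] obtain hitting and cover exponents for uncontrolled walks in the directed configuration model. For controlled walks on undirected graphs [9], Georgakopoulos et al. [10] prove polynomial speed-ups of hitting times on expanders. Bukh and Dubroff [11] bound the cover time of steered walks and ask how the nearest-target rule performs in that model. Our results require matching lower bounds against all policies, uniformly over exponentially many goal sets.

Several ideas are borrowed. Our treatment of remote states adapts the "towers" of [7, 8]. The exponent $\alpha$ is a Malthusian parameter, as in first-passage percolation on random graphs [15]. The lower bound combines a covering of sparse graphs by near-forests, in the spirit of [13], with the splitting of tree paths behind Haagerup's inequality [14].

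## 2 Problem Definition

Consider a finite communicating MDP without resets. For a nonempty set $G$ of states, let $\tau_G:=\inf\{t\ge1:s_t\in G\}$ and
$$D_{sG}:=\min_\pi\mathbb E_\pi[\tau_G\mid s_0=s],\qquad D_G:=\max_sD_{sG},\qquad D:=\max_gD_g,$$
where $g$ stands for $\{g\}$. Counting from $t\ge1$ changes the diameters of [1] by at most one. A *requirement* is a nonzero function $b(s,a)\in\mathbb N$. We write $b(s):=\sum_ab(s,a)$ and $B:=\sum_sb(s)$.

**Definition 1.** $T^\star(b)$ is the least expected time to play each pair $(s,a)$ at least $b(s,a)$ times, from the worst starting state, over all history-dependent policies that know the dynamics. $T^{\rm gr}(b)$ is the same quantity for the *greedy strategy*. This strategy plays an under-sampled action if the current state has one, and otherwise follows an optimal policy for reaching the set of states that have one. As in [1], $\mathcal C(\mathfrak A,b,\delta)$ is the first time by which an algorithm $\mathfrak A$ has met $b$ with probability at least $1-\delta$.

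**Definition 2.** Fix integers $A,\beta\ge2$ and a law for a probability vector with $\beta$ positive entries. A *Garnet* has $S$ states and $A$ actions. Each state-action pair independently receives $\beta$ distinct uniformly random successors, and an independent vector of transition probabilities (*weights*) from this law.

Let $d:=A\beta$, and let $W$ be a uniformly chosen entry of the weight vector. Put $m(\theta):=d\,\mathbb E[W^\theta]$, and let $\xi\in(0,1)$ solve $\xi=e^{-d(1-\xi)}$. Our exponents are defined by
$$m(\alpha)=1,\qquad \frac1\alpha+\frac1q=1,\qquad \xi\,m(-\kappa)=1.$$
Since $m(1)=A$ and $m$ decreases strictly to zero, $\alpha>1$ exists and is unique.

**Assumption 1.** The equation for $\kappa$ has a positive solution.

We make this assumption throughout. It holds for the two standard laws, because $\xi m(0)=d\xi<1$.

- For *equal weights* $1/\beta$, we have $\alpha=1+\log A/\log\beta$ and $\kappa=\log(1/(d\xi))/\log\beta$.
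- For *simplex weights*, drawn uniformly from the simplex, we have $m(\theta)=d\prod_{i=1}^{\beta-1}\frac{i}{i+\theta}$ for $\theta>-1$, and $\kappa<1$.

We let $S\to\infty$ with everything else fixed, and "w.h.p." means with probability tending to one over the MDP. A large Garnet has states with no incoming transition, so it is not communicating. By a theorem of Grusho [6] (see [7, Sect. 1]), its transition graph has w.h.p. a strongly connected component $\mathcal R$ of size $(1-\xi+o(1))S$ that is reachable from every state. We call $\mathcal R$ the *core*. It is closed, and the MDP restricted to it is communicating. Distances, requirements and starting states refer to this restriction.

We write $x\lesssim y$ if, for every fixed $\varepsilon>0$, w.h.p. $x\le S^\varepsilon y$ holds *simultaneously* for all the sets, requirements, policies and states involved. We write $x\approx y$ if $x\lesssim y\lesssim x$.

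## 3 Sample Collection in a Garnet

### 3.1 The Collection Time

Let $\Lambda_q(b):=\big(\sum_s(D_sb(s))^q\big)^{1/q}$. The worst-case rate of [1] is $\Lambda_1(b)$.

**Theorem 1.** *For all requirements $b$,*
$$T^\star(b)\approx T^{\rm gr}(b)\approx\Lambda_q(b).$$
*Moreover, every algorithm $\mathfrak A$ started at any state $s_0$ satisfies $\mathcal C(\mathfrak A,b,\frac12)+D_{s_0}\gtrsim\Lambda_q(b)$.*

The upper bound rests on a rule for combining goals.

**Theorem 2.** *For all nonempty $G\subseteq\mathcal R$,*
$$D_G\approx\Big(\sum_{g\in G}D_g^{-\alpha}\Big)^{-1/\alpha}.$$

**Proof idea.** About $|G|t^{-\alpha}$ states have a path of probability at least $t$ to a set $G$ of typical states. At $t=(|G|/S)^{1/\alpha}$ this covers nearly every state. The agent can therefore attempt such a path and try again from wherever it falls off.

The main difficulty is to show that no policy gains from combining many paths. We prove that every stationary distribution $\lambda$ of every policy has $\|\lambda\|_q\lesssim S^{-1/\alpha}$. The states where $\lambda$ is large span a graph that is almost a forest. On a forest, a directed walk first moves towards the root and then away from it. Hölder's inequality controls the first phase, and the second phase cannot concentrate mass. Full proofs are in App. A–D.

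### 3.2 Distances and Diameter

**Theorem 3.**

1. *$\min_gD_g\approx S^{1/\alpha}$. For each $\varepsilon>0$, w.h.p. all but $o(S)$ states have $D_g\le S^{1/\alpha+\varepsilon}$, and all but $o(S^2)$ pairs have $S^{1/\alpha-\varepsilon}\le D_{sg}\le S^{1/\alpha+\varepsilon}$.*
2. *$D\approx S^{1/\alpha+1/\kappa}$.*
3. *$\big(\sum_sD_s^q\big)^{1/q}\approx\max\{S,D\}$.*

The table gives four examples, with rounded exponents and without the factors $S^{o(1)}$.

| Weights | $(A,\beta)$ | $q$ | Typical $D_{sg}$ | $D$ | $T^\star$ for $b\equiv1$ |
|---|---|---|---|---|---|
| equal | $(2,2)$ | $2$ | $S^{0.5}$ | $S^{0.77}$ | $S$ |
| equal | $(5,5)$ | $2$ | $S^{0.5}$ | $S^{0.57}$ | $S$ |
| simplex | $(2,2)$ | $1.5$ | $S^{0.33}$ | $S^{1.42}$ | $S^{1.42}$ |
| simplex | $(5,5)$ | $1.63$ | $S^{0.39}$ | $S^{1.39}$ | $S^{1.39}$ |

**Interpretation.** If a requirement is spread evenly over $k$ typical states, each sample costs about $(S/k)^{1/\alpha}$ steps. The worst-case rate overestimates this by a factor $k^{1/\alpha}$. Thus a generative model gives a polynomial advantage for concentrated requests, and almost none for requests spread over all typical states.

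With simplex weights, a few remote states make complete coverage superlinear. The linear growth reported in [1] for $A=\beta=5$ does not contradict this. Those instances are small, while a state has a single incoming transition with probability only about $25e^{-25}$. They also contain an added transition to a fixed state, which we do not model.

## 4 Applications

The proofs for this section are in App. E.

### 4.1 GOSPRL with Unknown Dynamics

It is noted in [1] that GOSPRL competes with the greedy strategy, and that competing with the exact optimum seems hard. On Garnets the two benchmarks agree up to $S^{o(1)}$.

**Corollary 1.** *For each $\varepsilon>0$, w.h.p. GOSPRL run on the core satisfies, for all $b$ and $\delta$,*
$$\mathcal C(\mathrm{GOSPRL},b,\delta)\le S^\varepsilon\,T^\star(b)+\widetilde O(D^2S^2A),$$
*where $\widetilde O$ hides logarithms of $S,A,D,B$ and $1/\delta$.*

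### 4.2 Sparse Reward Discovery (Treasure)

The Treasure problem of [1] is the requirement $b\equiv1$. With known dynamics it takes time $\approx\max\{S,D\}$, by Thm. 1 and 3. With equal weights, learning the dynamics does not change the exponent.

**Corollary 2.** *With equal weights, there is an algorithm $\mathfrak A$ that knows $S,A,\beta$ but not the transitions, such that for all $b$ and $\delta$,*
$$\mathcal C(\mathfrak A,b,\delta)\lesssim\big(T^\star(b)+S\big)\log(2/\delta).$$
*In particular, it solves Treasure in $S^{1+o(1)}$ steps for fixed $\delta$.*

For $A=\beta=2$, the guarantee $\widetilde O(D^{3/2}S^2A)$ of [1] is about $S^{3.16}$. Even a bound of order $DSA$ would be about $S^{1.77}$.

### 4.3 Goal Aggregation

The guarantee of [1] is unchanged if the meta-goal is replaced by a single under-sampled state. The actual performance can change by a polynomial factor. Fix an optimal policy $\pi_g$ for reaching each state $g$. A *single-goal collector* repeatedly chooses an unvisited target $g$, by any rule, and runs $\pi_g$ until it arrives. Targets met on the way count as visited.

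**Corollary 3.** *There is a set $G\subseteq\mathcal R$ whose states the greedy strategy visits in expected time $\lesssim S^{1-1/(\alpha q)}$, whereas every single-goal collector needs expected time $\gtrsim S$.*

For equal weights and $A=\beta$, the gap is $S^{1/4}$.

## 5 Conclusion

In a Garnet, one exponent $\alpha$ governs typical distances, the value of merging goals, and the cost of every sampling requirement. A second exponent $\kappa$ accounts for the remote states that set the diameter. Our results are sharp in the exponent only, and they keep $A$ and $\beta$ fixed. We also leave open the optimal learning term for simplex weights, where the agent must discover transitions of very small probability.

## References

[1] J. Tarbouriech, M. Pirotta, M. Valko, A. Lazaric. A provably efficient sample collection strategy for reinforcement learning. NeurIPS, 2021.

[2] T. Archibald, K. McKinnon, L. Thomas. On the generation of Markov decision processes. *J. Oper. Res. Soc.*, 1995.

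[3] S. Bhatnagar, R. Sutton, M. Ghavamzadeh, M. Lee. Natural actor-critic algorithms. *Automatica*, 2009.

[4] A. Al-Marjani, A. Tirinzoni, E. Kaufmann. Active coverage for PAC reinforcement learning. COLT, 2023.

[5] M. Conserva, P. Rauber. Hardness in Markov decision processes: theory and practice. NeurIPS, 2022.

[6] A. Grusho. Limit distributions of certain characteristics of random automaton graphs. *Math. Notes*, 1973.

[7] L. Addario-Berry, B. Balle, G. Perarnau. Diameter and stationary distribution of random $r$-out digraphs. arXiv:1504.06840.

[8] X. S. Cai, G. Perarnau. Minimum stationary values of sparse random directed graphs. arXiv:2010.07246.

[9] Y. Azar, A. Broder, A. Karlin, N. Linial, S. Phillips. Biased random walks. STOC, 1992.

[10] A. Georgakopoulos, J. Haslegrave, T. Sauerwald, J. Sylvester. The power of two choices for random walks. *Combin. Probab. Comput.*, 2022.

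[11] B. Bukh, Q. Dubroff. Faster random walks via infrequent steering. arXiv:2605.18712.

[12] F. Nawaz, M. Ornik. Multi-agent, multi-target path planning in Markov decision processes. arXiv:2205.15841.

[13] S. Arora, B. Bollobás, L. Lovász, I. Tourlakis. Proving integrality gaps without knowing the linear program. *Theory of Computing*, 2006.

[14] U. Haagerup. An example of a non nuclear $C^*$-algebra, which has the metric approximation property. *Invent. Math.*, 1979.

[15] S. Bhamidi, R. van der Hofstad, G. Hooghiemstra. First passage percolation on random graphs with finite mean degrees. *Ann. Appl. Probab.*, 2010.

[16] R. Brafman, M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.

# Appendix

## A The Random Transition Graph

Put $L:=\log S$. The graph has $dS$ edges $e=(s,a,i)$, each with tail $s$, a random head and a weight $w(e)$. The weight $w(\gamma)$ of a directed walk is the product of its edge weights. An agent that plays the actions of $\gamma$ follows it with probability at least $w(\gamma)$. Let $\omega_j$ be the largest weight of a walk of length $j$.

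We make two reductions. First, we take all heads independent and uniform. The successors of every pair are then distinct with probability tending to $e^{-A\beta(\beta-1)/2}>0$, so statements that hold w.h.p. transfer to Def. 2.

Second, we draw the weight vectors from one infinite i.i.d. sequence and condition on it. By the strong law, we may assume that
$$m_S(\theta):=S^{-1}\sum_ew(e)^\theta\longrightarrow m(\theta)$$
for the countably many exponents we need, and likewise for the frequencies of weights in intervals.

We will also use
$$d\xi\le0.08.\tag{1}$$
Indeed, $\xi$ is the least fixed point of the increasing map $x\mapsto e^{-d(1-x)}$. At $x=0.08/d$ this map lies below $x$, because $de^{-d}e^{0.08}\le4e^{-3.92}<0.08$.

### A.1 Basic estimates

**Lemma 1.** *Fix $\varepsilon,c>0$ and $\theta>\alpha$. There is $c_\varepsilon\in(0,1]$ such that the following hold w.h.p., with $n:=\lfloor c_\varepsilon L\rfloor$.*

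*(a) All in-degrees are at most $L$, and all weights are at least $S^{-O(1)}$.*

*(b) Every set $X$ of at most $S^{1-\varepsilon}$ states spans at most $(1+1/n)|X|$ edges.*

*(c) In every subtree of depth at most $L$ directed towards its root, the paths $\gamma$ to the root satisfy $\sum_\gamma w(\gamma)^\theta\le L^3$.*

*(d) $\omega_j\le e^{-\sqrt L}$ for all $j\ge cL$.*

*Proof.* (a) An in-degree exceeds $L$ with probability at most $(ed/L)^L=o(1/S)$. The bound on weights follows from $\sum_ew(e)^{-\kappa}=O(S)$.

(b) Let $j:=\lfloor k/n\rfloor+1\ge(1+k/n)/2$. Some set of size $k\le S^{1-\varepsilon}$ spans $k+j$ edges with probability at most
$$\binom Sk2^{dk}\Big(\frac kS\Big)^{k+j}\le(e2^d)^kS^{-\varepsilon j}\le S^{-\varepsilon/2}\big(e2^de^{-\varepsilon/(2c_\varepsilon)}\big)^k.$$
For small $c_\varepsilon$, the sum over $k$ tends to zero.

(c) Let $Z$ be the largest such sum for a given root. Then $Z^k$ is at most the sum of $\prod_iw(\gamma_i)^\theta$ over $k$-tuples of paths to the root whose union is such a tree. Add these paths one at a time. A path is determined by the vertex where it joins the earlier ones (at most $kL$ choices) and by its $j\ge0$ new edges. These edges have the required heads with probability $S^{-j}$. Bounding the weights of old edges by one gives
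$$\mathbb E Z^k\le\Big(kL\sum_{j\ge0}m_S(\theta)^j\Big)^k=O(kL)^k.$$
With $k=\lceil L\rceil$, Markov's inequality gives $\mathbb P(Z>L^3)=o(1/S)$.

(d) Call an edge *sticky* if its weight exceeds $1-L^{-1/3}$. Since $W<1$, there are $\nu S$ sticky edges with $\nu\to0$. A walk of length $\lceil cL\rceil$ and weight above $e^{-\sqrt L}$ has at most $L^{5/6}$ non-sticky steps. Split it into a simple path and simple cycles. Either some cycle is at least half sticky, or the path has length at least $cL/2$ and is at least half sticky. The expected numbers of such cycles and paths are at most
$$\sum_{k\ge1}(2\sqrt{d\nu})^k\qquad\text{and}\qquad S\sum_{k\ge cL/2}(2\sqrt{d\nu})^k.$$
Both tend to zero. Finally, $\omega_j$ is nonincreasing in $j$. ∎

### A.2 Backward explorations

To *examine* a state is to reveal all edges pointing to it. Given the history, the unrevealed heads are independent and uniform over the unexamined states. This remains true if some heads were prescribed at the outset. A state is *seen* if it is a starting point of the exploration or the tail of a revealed or prescribed edge. We examine only seen states, each at most once.

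An examination is *clean* if the newly revealed edges have distinct, previously unseen tails. These tails are then the *children* of the examined state. An examination that is not clean has no children.

Partition $(0,1)$ into finitely many fixed intervals, called *types*. The *Poisson tree* is the branching process in which each vertex has independent Poisson numbers of children of each type, with means $d\,\mathbb P(W\in\text{type})$. Its extinction probability is $\xi$.

While at most $S/L$ states are seen, an examination is clean with probability $1-o(1)$. The numbers of new edges of each type are independent binomials that converge to these Poisson variables, uniformly over the history. This gives the following comparison.

> **(P)** Any specified outcome of $k$ successive examinations, each with a bounded number of children, occurs cleanly with at least $(1-o(1))^k$ times its probability in the Poisson tree.

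We abandon an exploration if it meets an in-degree above $L$. All failure events below are implicitly intersected with the event that no such in-degree exists, which suffices by Lem. 1(a). With this convention, none of our explorations sees more than $S/L$ states.

## B No Policy Can Concentrate Its Visits

For a stationary randomized policy and a set $H$, let $P_H$ be the transition matrix restricted to $H$, acting on row vectors. Write $\theta^*:=\theta/(\theta-1)$.

**Lemma 2.** *Fix $\varepsilon>0$ and $\theta>\alpha$. W.h.p., for all stationary policies and all $H$ with $|H|\le S^{1-\varepsilon}$, the $\ell_{\theta^*}$ operator norms satisfy*
$$\sum_{j\ge0}\|P_H^j\|\le L^{O(1)}.$$
*Moreover, from any state the policy is outside $H$ at some time within $O(L^2)$ steps, with probability at least $1/2$.*

*Proof.* Take $n$ from Lem. 1(b).

**Step 1: covering the walks.** Make $n$ copies of each edge spanned by $H$ and $n+1$ copies of each state of $H$. By Lem. 1(b) and Hall's theorem, the edge copies can be assigned injectively to copies of their endpoints. Merging the copies gives a bipartite multigraph between edges and states. Each edge of $H$ has degree $n$ in it, and each state has degree at most $n+1$.

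By König's edge-colouring theorem, this multigraph is a union of $n+1$ matchings. Each edge of $H$ is unmatched in exactly one of them. Hence, for every walk in $H$ of length at most $n$, some matching matches all of its edges.

**Step 2: one matching.** Give the edge $e=(s,a,i)$ the value $\pi(a|s)w(e)$. Let $U$ be the matrix formed by the edges matched to their tails, loops included. Let $V$ be the matrix formed by the other matched edges. Each state is matched at most once. So $U$ has at most one nonzero entry per row, $V$ has at most one per column, and $VU=0$. For $j\le n$, Step 1 therefore gives, entrywise,
$$P_H^j\le\sum_{\text{matchings}}(U+V)^j=\sum_{\text{matchings}}\ \sum_{i=0}^jU^iV^{j-i}.\tag{2}$$

The matrix $V^i$ has at most one nonzero entry per column, entries at most $\omega_i$, and row sums at most one. Thus $\|fV^i\|_{\theta^*}^{\theta^*}\le\omega_i^{\theta^*-1}\|f\|_{\theta^*}^{\theta^*}$, that is,
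$$\|V^i\|\le\omega_i^{1/\theta}.$$

The columns of $U^i$ have disjoint supports, so Hölder's inequality gives $\|U^i\|^\theta\le\max_o\sum_sU^i(s,o)^\theta$. Fix $o$ and stop each contributing walk at its first visit to $o$. Each state has at most one outgoing edge in $U$, so the stopped walks form a tree directed towards $o$. Apply Lem. 1(c) with an exponent $\theta'\in(\alpha,\theta)$ to obtain
$$\|U^i\|^\theta\le\omega_i^{\theta-\theta'}L^3.$$

**Step 3: conclusion.** By (2), $\|P_H^j\|\le L^{O(1)}$ for $j\le n$. For $j=n$, one of $i$ and $n-i$ is at least $n/2$. Lem. 1(d) then gives
$$\|P_H^n\|\le L^{O(1)}e^{-\Omega(\sqrt L)}\le\tfrac12.$$
Summing over blocks of length $n$ proves the first claim. The probability of staying in $H$ for $kn$ steps is at most $S2^{-k}$, which proves the second. ∎

**Lemma 3.** *Every stationary distribution $\lambda$ of every stationary policy satisfies $\|\lambda\|_q\lesssim S^{-1/\alpha}$.*

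*Proof.* Fix $\varepsilon>0$ and $\theta>\alpha$. Let $H:=\{s:\lambda(s)>S^{-1+\varepsilon}\}$, so that $|H|\le S^{1-\varepsilon}$. Let $f$ be the one-step flow into $H$ from outside. Stationarity gives $\lambda 1_H=f\sum_jP_H^j$.

Both $f$ and $\lambda1_{H^c}$ have total mass at most one and entries at most $LS^{-1+\varepsilon}$. Their $\ell_{\theta^*}$ norms are therefore at most $(LS^{-1+\varepsilon})^{1/\theta}$. Since $\theta^*<q$, Lem. 2 yields
$$\|\lambda\|_q\le\|\lambda\|_{\theta^*}\le L^{O(1)}S^{-(1-\varepsilon)/\theta}.$$
Take $\varepsilon$ small and $\theta$ close to $\alpha$. ∎

## C Hubs

Put $K:=\lceil L^2\rceil$ and $h:=\lceil\sqrt L\rceil$. An edge is *solid* if its weight is at least $1/L$. A state is a *hub* if at least $K$ states have a path of at most $h$ solid edges to it. A *cluster* is a connected component, ignoring directions, of the subgraph induced by the non-hubs.

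### C.1 Non-hubs form small clusters

**Lemma 4.**

*(a) Let $x$ be an unexamined state in an exploration. With conditional probability at least $1-\xi-o(1)$, at most $K$ further examinations certify that $x$ is a hub. They involve only $x$ and previously unseen states.*

*(b) Prescribe the heads of $O(L)$ edges. Any $k=O(L)$ given states are then all non-hubs with conditional probability at most $(\xi+o(1))^k$.*

*(c) W.h.p. every cluster has at most $2L$ states and at most one undirected cycle.*

*Proof.* (a) Fix $\eta>0$ and a small constant $w_0>0$. Search breadth-first from $x$ through children of weight at least $w_0$. Stop at depth $h$, or once $K$ states are found. By (P), the search dominates a branching process with a fixed, finitely supported offspring law whose extinction probability is at most $\xi+\eta$. On survival this process grows exponentially, by the Kesten–Stigum theorem, whereas $K=e^{o(h)}$. So the search succeeds with probability at least $1-\xi-\eta-o(1)$, and $\eta$ is arbitrary.

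(b) Declare the $k$ states seen and apply (a) to each in turn.

(c) Count the subtrees on $k=O(L)$ non-hubs, with arbitrary edge directions. By Cayley's formula, (b) and (1), their expected number is at most
$$\binom Skk^{k-2}\Big(\frac{2d}S\Big)^{k-1}(\xi+o(1))^k\le S\big(2ed\xi+o(1)\big)^k\le S2^{-k}.$$
This tends to zero for $k=\lceil2L\rceil$. Requiring two further edges on the same states multiplies the bound by at most $(dk^2/S)^2$. The resulting sum over $k\le2L$ is $O(1/S)$. ∎

### C.2 Reaching a set of hubs

**Lemma 5.** *For every nonempty set $G$ of hubs and every starting state, some policy reaches $G$ within $O(L^2)$ steps with probability $\gtrsim(|G|/S)^{1/\alpha}$.*

The constant in $O(L^2)$ may depend on the $\varepsilon$ implicit in $\gtrsim$.

*Proof.* Fix a small $\varepsilon>0$ and $\theta\in(1,\alpha)$. Choose the types so fine that $d\,\mathbb E[\underline W^\theta]>1$, where $\underline W$ is $W$ rounded down to the left end of its type. Ignore children whose weight rounds to zero, and let $w_0$ be the least positive rounded weight. We may assume $d\,\mathbb P(\underline W>0)>3$.

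In the Poisson tree, let $\mu_t$ be the expected number of generation-$r$ vertices whose path to the root has rounded weight $t$. The sum $\sum_t\mu_tt^\theta=(d\,\mathbb E\underline W^\theta)^r$ grows exponentially in $r$ but has only polynomially many terms. So we can fix $r$ and $t\in(0,1)$ with
$$\mu_t>4t^{-\theta}.\tag{3}$$

**Step 1: thinning.** Give each hub $K$ witnesses, as in its definition. A state is a witness for at most $d^{h+1}=S^{o(1)}$ hubs. A greedy choice therefore yields a nonempty $G'\subseteq G$ with disjoint witness sets, whose size $k$ satisfies
$$S^{-3\varepsilon}|G|\lesssim k\le S^{1-3\varepsilon}.$$
In Steps 2–4 we fix an arbitrary deterministic set $G'$ of size $k\le S^{1-3\varepsilon}$. The failure probabilities will allow a union bound over all such sets.

**Step 2: obtaining unexamined states.** Run a backward breadth-first search from $G'$ along solid edges, for $Kk$ examinations. If $G'$ has disjoint witness sets, the search lasts this long and examines only states of depth at most $h$. Otherwise we need no conclusion for $G'$.

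By (P), the number of states enqueued per examination, truncated at a large constant, has conditional mean at least $3$. By Azuma's inequality, the probability of making $Kk$ examinations while enqueuing fewer than $2Kk$ states is $e^{-\Omega(Kk)}$. Outside this event we obtain a set $X_0$ of $Kk$ seen but unexamined states. Each has a path of at most $h+1$ solid edges to $G'$.

**Step 3: growth.** Given $X_i$, explore $r$ generations of children from each of its states in turn. Discard a tree if its size exceeds a large constant $J$. Let $X_{i+1}$ consist of the generation-$r$ vertices of rounded weight $t$ in the retained trees. These are unexamined.

By (3) and (P), each state of $X_i$ contributes a number in $[0,J]$ with conditional mean at least $3t^{-\theta}$. Azuma's inequality gives $|X_{i+1}|\ge2t^{-\theta}|X_i|$, except with probability $e^{-\Omega(|X_i|)}$.

Stop at the first $I$ with $|X_I|\ge S^{1-2\varepsilon}$. Then $I=O(L)$, and the set $E$ of examined states has size $O(S^{1-2\varepsilon})$. Also $t^{-\theta I}k\le|X_I|\le S$. So every state of $E\cup X_I$ has a walk to $G'$ of length $O(L)$ and weight at least
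$$L^{-h-1}w_0^r\,t^I\ge S^{-o(1)}(k/S)^{1/\theta}.\tag{4}$$
Steps 2 and 3 fail with probability $O(L)e^{-\Omega(L^2k)}$. Summing over $k$ and over at most $S^k$ sets of each size gives $o(1)$.

**Step 4: almost every state is close to $E\cup X_I$.** For each state-action pair, call one edge of largest weight *heavy*. Every state has at least two heavy edges, each of weight at least $1/\beta$.

Fix a set $Y$ of $\lceil S^{1-3\varepsilon}\rceil$ states. Search forward from $Y$, breadth-first along heavy edges, until the search meets $E\cup X_I$. An edge revealed in Steps 2–3 points into $E$. Any other edge points into $X_I$ with conditional probability at least $S^{-2\varepsilon}$. Hence the search follows $\lceil L^2S^{1-\varepsilon}\rceil$ edges without success with probability at most $\exp(-L^2S^{1-3\varepsilon})$. There are only $\exp(O(LS^{1-3\varepsilon}))$ pairs $(G',Y)$, so w.h.p. this happens for none of them.

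A set $X$ together with the heads of its heavy edges spans at least $2|X|$ edges. By Lem. 1(b), the forward neighbourhood of $Y$ therefore grows by a factor at least $3/2$ per step, until it exceeds $S^{1-\varepsilon/2}$ states. Since $3/\log(3/2)<8$, the edges just considered lie within $8\varepsilon L$ steps of $Y$.

Let $H$ be the set of states with no heavy path of length at most $8\varepsilon L$ to $E\cup X_I$. We have shown that $H$ contains no such set $Y$. Thus $|H|\le S^{1-3\varepsilon}$.

**Step 5: the policy.** Play any stationary policy until the state is outside $H$. Then attempt the heavy path, followed by the walk in (4). By Lem. 2, this succeeds within $O(L^2)$ steps with probability at least
$$S^{-8\varepsilon\log\beta-o(1)}(k/S)^{1/\theta}.$$
Take $\varepsilon$ small and $\theta$ close to $\alpha$. ∎

### C.3 From hubs to all states

By Lem. 5, all hubs lie in the core. By Lem. 4(c), the core contains a hub. For $g\in\mathcal R$, let $\rho(g)\in(0,1]$ be the largest weight of a walk from a hub to $g$, with $\rho=1$ on hubs.

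The maximum is attained by a simple path whose only hub is its first state, which we call $u(g)$. By Lem. 4(c), this path has length at most $2L$, so $\rho(g)\ge e^{-O(L^2)}$. The map $u$ is at most $(1+2dL)$-to-one. In particular, there are $\gtrsim S$ hubs.

**Lemma 6.** *Every stationary distribution $\lambda$ on $\mathcal R$ of every stationary policy satisfies $\|\lambda/\rho\|_q\lesssim S^{-1/\alpha}$.*

*Proof.* Let $g\in\mathcal R$ lie in a cluster $X$. Every edge entering $X$ starts at a hub. Expanding $\lambda1_X$ as in Lem. 3 gives
$$\lambda(g)\le\sum_{e\text{ entering }X}\lambda(\operatorname{tail}e)\sum_\gamma w(e)w(\gamma),$$
where $\gamma$ ranges over the walks in $X$ from the head of $e$ to $g$.

Since $X$ has at most one cycle, there are at most two such walks of each length. So the inner sum is at most $2\sum_j\min\{\rho(g),\omega_j\}$. Lem. 1(d) and submultiplicativity give $\omega_j\le e^{-\lfloor j/\lceil L\rceil\rfloor}$. As $\rho(g)\ge e^{-O(L^2)}$, the inner sum is $O(L^3)\rho(g)$.

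At most $2L^2$ edges enter a cluster, and each hub contributes to at most $2dL$ states $g$. Therefore $\|\lambda/\rho\|_q\le L^{O(1)}\|\lambda\|_q$, and Lem. 3 applies. ∎

## D Proofs of the Theorems

### D.1 Proof of Theorem 2

Put $\sigma(G):=\sum_{g\in G}\rho(g)^\alpha$. It suffices to prove
$$D_G\approx\big(S/\sigma(G)\big)^{1/\alpha},\qquad\text{and hence}\qquad D_g\approx S^{1/\alpha}/\rho(g).\tag{5}$$

**Upper bound.** Split $G$ into $O(L^2)$ classes of the form $G_t=\{g\in G:t<\rho(g)\le2t\}$. One class has $|G_t|t^\alpha\gtrsim\sigma(G)$, and $|u(G_t)|\gtrsim|G_t|$. Use Lem. 5 to try to reach $u(G_t)$, and then attempt the path to a corresponding state of $G_t$. From any start, such a trial takes $O(L^2)$ steps and succeeds with probability
$$\gtrsim t\,(|G_t|/S)^{1/\alpha}\gtrsim(\sigma(G)/S)^{1/\alpha}.$$
Take one arbitrary step and then repeat the trial until it succeeds.

**Lower bound.** Take a stationary policy that attains $D_{sG}$ for all $s$, and a stationary distribution $\lambda$ of it on $\mathcal R$. Kac's formula gives $\sum_{g\in G}\lambda(g)D_{gG}=1$. By Hölder's inequality and Lem. 6,
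$$1/D_G\le\lambda(G)\le\|\lambda/\rho\|_q\,\sigma(G)^{1/\alpha}\lesssim(\sigma(G)/S)^{1/\alpha}.\qquad∎$$

### D.2 Proof of Theorem 1

**Lower bounds.** Consider any strategy that starts and stops at the same state, with expected duration $T\in(0,\infty)$. Let $x(s,a)$ be its expected numbers of plays, and put $x(s):=\sum_ax(s,a)$. Flow conservation shows that $x(\cdot)/T$ is stationary for the policy $\pi(a|s)=x(s,a)/x(s)$, defined arbitrarily where $x(s)=0$. Lem. 6 and (5) give
$$\Lambda_q(x)\lesssim T.\tag{6}$$

Run $\mathfrak A$ for $\mathcal C(\mathfrak A,b,\frac12)$ steps and then return to $s_0$. Here $x\ge b/2$, so (6) proves the second assertion of the theorem.

For $T^\star$, choose $s_0$ with $b(s_0)>0$. Then $D_{s_0}\le1+T^\star(b)\le2T^\star(b)$. Collecting optimally and returning to $s_0$ gives $x\ge b$ and $T\le3T^\star(b)$. Thus $\Lambda_q(b)\lesssim T^\star(b)$.

**Upper bound.** Let $G_1\supseteq G_2\supseteq\cdots$ be goal sets, and let $g_j\in G_j$, where each state $s$ occurs at most $b(s)$ times among the $g_j$. We claim that
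$$\sum_jD_{G_j}\lesssim\Lambda_q(b).\tag{7}$$
List the states that occur as $v_1,v_2,\dots$, in decreasing order of their last occurrence. If $g_j=v_i$, then $G_j\supseteq\{v_1,\dots,v_i\}$. Put $z_i:=\sum_{l\le i}D_{v_l}^{-\alpha}$. Thm. 2 and Hölder's inequality give
$$\sum_jD_{G_j}\lesssim\sum_ib(v_i)\,z_i^{-1/\alpha}\le\Lambda_q(b)\Big(\sum_i\frac{z_i-z_{i-1}}{z_i}\Big)^{1/\alpha}.$$
The last sum is at most $1+\log(SD^\alpha)=O(L^2)$, which proves (7).

For the greedy strategy, let $G_j$ be the set of under-sampled states after $j-1$ required samples, and let $g_j$ be the state of the next one. Given the past, that sample takes at most $D_{G_j}+1\le2D_{G_j}$ steps in expectation. Since (7) holds on every trajectory, $T^\star(b)\le T^{\rm gr}(b)\lesssim\Lambda_q(b)$. ∎

### D.3 Proof of Theorem 3

**Remote states are rare.** Fix $\theta\in(0,\kappa)$, so that $\xi m(-\theta)<1$. Each non-hub $g\in\mathcal R$ ends a simple path of weight $\rho(g)$ and length $k\le2L$ whose last $k$ states are non-hubs. Sum over the endpoint and the $k$ edges, and use Lem. 4(b). The expected total of $w(\gamma)^{-\theta}$ over all such paths is at most
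$$S\sum_{k\ge1}\big(m_S(-\theta)(\xi+o(1))\big)^k=O(S).$$
By Markov's inequality,
$$\sum_{g\in\mathcal R}\rho(g)^{-\theta}\lesssim S\qquad\text{for each }\theta\in(0,\kappa).\tag{8}$$

**Part 1.** By (5), $\min_gD_g\approx S^{1/\alpha}$. We may assume $\varepsilon<1/\alpha$. By (8), all but $o(S)$ core states have $\rho\ge S^{-\varepsilon/2}$. With (5), this gives the upper bounds.

For the lower bound, let $Y_g:=\{s:D_{sg}\le D_g/2\}$. If this set is nonempty, then $D_g\le D_{Y_g}+D_g/2$. So (5) gives
$$\sigma(Y_g)\lesssim\rho(g)^\alpha\le1.\tag{9}$$
Hence $Y_g$ contains $\lesssim S^{\alpha\varepsilon/2}$ states with $\rho\ge S^{-\varepsilon/2}$, and $|Y_g|=o(S)$ uniformly in $g$. Every state $s$ outside $Y_g$ has $D_{sg}>D_g/2\gtrsim S^{1/\alpha}$.

**Part 2.** The upper bound follows from (5) and (8). For the lower bound we construct a core state with small $\rho$. Fix $\theta>\kappa$ and a small $\varepsilon>0$.

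Let $\xi_J$ be the probability that the Poisson tree has at most $J$ vertices, so that $\xi_J\uparrow\xi$. Let $\overline W$ be $W$ rounded up to the right end of its type. Since $\xi m(-\theta)>1$, we can choose $J$ and the types so that $\xi_J\,d\,\mathbb E[\overline W^{-\theta}]>1$. Define $\mu_t$ as in Lem. 5, now with upward rounding. The same pigeonhole argument gives constants $r$ and $t$ with
$$\mu_t\,\xi_J^r\ge t^\theta.$$
Here $t<1$, since the left side is at most $(d\xi)^r$. Let $I=\Theta(L)$ be the largest integer with $t^{\theta I}\ge S^{-1+2\varepsilon}$, and put $\ell:=rI$.

Cut the Poisson tree at generation $\ell$, and consider a line $v_0,\dots,v_\ell$ descending from the root. The *side family* of $v_i$ consists of $v_i$ and its descendants other than $v_{i+1}$ and those of $v_{i+1}$. Call the line a *tower* if:

- each of its $I$ consecutive blocks of $r$ edges has rounded weight $t$;
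- each side family with $i<\ell$ has at most $J$ members.

By the Mecke formula for Poisson processes, the side families along a marked line are independent cut Poisson trees. So the expected number of towers is at least $(\mu_t\xi_J^r)^I\ge S^{-1+2\varepsilon}$. If a tower exists, the cut tree has at most $J\ell+1$ vertices, and hence at most that many towers. A tower therefore exists with probability at least $S^{-1+2\varepsilon}/(J\ell+1)$.

In the MDP, perform the following trial. Start at an unseen state $g$ and examine generations $0,\dots,\ell-1$. Give up if an examination is not clean or if the tree exceeds $J\ell+1$ vertices. If a tower is found, try to certify that its top $v_\ell$ is a hub.

By (P) and Lem. 4(a), a trial succeeds with conditional probability at least $S^{-1+2\varepsilon-o(1)}$, and it sees $L^{O(1)}$ states. So w.h.p. one of $\lceil S^{1-\varepsilon}\rceil$ successive trials succeeds.

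In a successful trial, $g$ is reachable from a hub, so $g\in\mathcal R$. The side families with $i\le\ell-J$ have been examined completely. A member of a side family with $i\le\ell-J-h$ can thus be reached within $h$ steps from at most $J(h+1)<K$ states, so it is not a hub. Every walk from a hub to $g$ must therefore traverse the tower from $v_{\ell-J-h}$ to $v_0$. Consequently
$$\rho(g)\le t^{\lfloor(\ell-J-h)/r\rfloor}=S^{-(1-2\varepsilon)/\theta+o(1)}.$$
Take $\varepsilon$ small and $\theta$ close to $\kappa$, and apply (5).

**Part 3.** The norm is at least $D$, and it is at least $|\mathcal R|^{1/q}\min_gD_g\approx S$. Conversely, if $q<\kappa$, then (8) with $\theta=q$ gives $\|1/\rho\|_q\lesssim S^{1/q}$. If $q\ge\kappa$, then $\|1/\rho\|_q\le\|1/\rho\|_\theta\lesssim S^{1/\theta}$ for every $\theta\in(0,\kappa)$. Multiplying by $S^{1/\alpha}$ gives the upper bounds $S$ and $D$ respectively. ∎

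## E Proofs for the Applications

### E.1 Proof of Corollary 1

We use the regret bound of [1, App. C.1–C.2]. In a communicating MDP, divide the run of GOSPRL into episodes, each ending at an under-sampled state. There are at most $B$ episodes. With probability at least $1-\delta$, their total length exceeds the sum of the corresponding optimal expected hitting times by at most
$$\widetilde O\big(DS\sqrt{AB}+D^{3/2}S^2A\big).$$

By the AM–GM inequality, this excess is at most $B+\widetilde O(D^2S^2A)$. The goal sets are nested, so (7) bounds the sum of the hitting times. Playing the required actions adds at most $B$ steps. Finally, $B\le T^\star(b)$ and $\Lambda_q(b)\lesssim T^\star(b)$. ∎

### E.2 Proof of Corollary 2

We first check that $\kappa>q$, that is, $d\xi\beta^q<1$. We have $q\le1+\log_2\beta$. By (1), $d\xi=de^{-d}e^{d\xi}\le2.2\,\beta e^{-2\beta}$. Using $\log\beta\le\beta/e$ and $\log^2\beta\le4\beta/e^2$,
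$$\log(d\xi\beta^q)\le\log2.2+2\log\beta+\frac{\log^2\beta}{\log2}-2\beta\le0.79-0.48\beta<0.$$
By Thm. 3, it follows that $(\sum_sD_s^q)^{1/q}\approx S$.

The learner treats insufficiently known states as goals, as in R-max [16]. It adds $n_0:=\lceil\beta\log(4dS)\rceil$ to the requirement of every pair. With probability at least $3/4$, the first $n_0$ samples of every pair show all its successors, and hence its exact transition law.

The greedy strategy uses only the transition laws of states that are no longer under-sampled. On the above event the learner can therefore execute it exactly. Goals outside the core are unreachable and do not affect its choices.

By Thm. 1, the greedy strategy meets the enlarged requirement on the core in expected time $\lesssim\Lambda_q(b)+S\lesssim T^\star(b)+S$. By Markov's inequality, the learner succeeds within four times this expectation with probability at least $1/2$, from any starting state.

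Now run the learner afresh in consecutive blocks of lengths $1,1,2,1,1,2,4,\dots$. Precisely, schedule $0$ is one block of length $1$, and schedule $i+1$ is two copies of schedule $i$ followed by a block of length $2^{i+1}$. Schedule $i$ lasts $(i+1)2^i$ steps and contains $2^{i-j}$ blocks of length $2^j$. This is the standard universal restart schedule, and it needs no knowledge of the completion time, but it costs a logarithm of that time.

To avoid that logarithm, note that w.h.p. the completion time lies between $B$ and $BS^{O(1)}$, by Thm. 3. So it suffices to cycle through the $O(L)$ block lengths $2^jB$ in this range, giving each an equal share of the time: always start a block of the length whose total time, including the new block, is smallest. By the time $k$ blocks of a sufficient length $\ell$ have been run, at most $O(Lk\ell)$ steps have elapsed. Each of these blocks succeeds with conditional probability at least $1/2$. We use this second schedule, with $\ell\lesssim T^\star(b)+S$ and $k=\lceil\log_2(1/\delta)\rceil$. ∎

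### E.3 Proof of Corollary 3

Say that two distinct hubs $s,g$ *conflict* if $s\in Y_g$ or $g\in Y_s$. By (9), each $Y_g$ contains $\lesssim1$ hubs, so the conflict graph has average degree $\lesssim1$. By Turán's theorem there is a conflict-free set $X$ of $\gtrsim S$ hubs. Distinct $s,g\in X$ satisfy $D_{sg}\gtrsim S^{1/\alpha}$.

For $s\in\mathcal R$ and $g\in X$, let $y_{sg}(v)\in[0,1]$ be the probability that the run of $\pi_g$ from $s$ to $g$ visits $v$. Then
$$\sum_vy_{sg}(v)\le D_g+1\lesssim S^{1/\alpha}.$$
Keep each state of $X$ independently with probability $S^{-1/\alpha}$. Chernoff's bound and a union bound over $(s,g)$ show that some outcome $G$ satisfies
$$|G|\approx S^{1/q}\qquad\text{and}\qquad\sum_{v\in G}y_{sg}(v)\lesssim1\quad\text{for all }s,g.$$

Given the past, each run of a single-goal collector visits $\lesssim1$ targets in expectation. The expected number of runs is therefore $\gtrsim S^{1/q}$. Every run after the first joins two distinct states of $X$, so it has conditional expected length $\gtrsim S^{1/\alpha}$. The total expected time is $\gtrsim S$.

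In contrast, require one sample at each state of $G$. By Thm. 1 and (5), the greedy strategy needs expected time
$$\lesssim S^{1/\alpha}|G|^{1/q}\approx S^{1/\alpha+1/q^2}=S^{1-1/(\alpha q)}.\qquad∎$$
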